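\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\spnewtheorem*{defn}{Definition}{\bfseries}{\rmfamily}
\def\res{\mathop{\rm res}\nolimits}
\def\mvar{\mathop{\rm mvar}\nolimits}
\def\C{\mathbb{C}}\def\R{\mathbb{R}}\def\Q{\mathbb{Q}}

\begin{document}
\title{The least degree of implicit equational constraints for cylindrical algebraic decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The least degree of implicit equational constraints}
\institute{}
\maketitle

\begin{abstract}
Cylindrical algebraic decomposition (CAD) can exploit one equational constraint (EC) per variable, and those for the lower variables must usually be derived from the input. Given $\ell\le n$ equations of total degree $d$ in $n$ variables, multivariate resultants offer an EC of degree $d^{s+1}$ after $s$ eliminations. In 2016 England and Davenport based a degree analysis on these exponents, whose sum is $\ell(\ell+1)/2$.

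We ask how small the ECs can be. For generic equations and $s<\ell$, we prove that the least degree of a nonzero polynomial which vanishes on their complex zeros and is free of the last $s$ variables lies between $\frac14d^{\ell/(\ell-s)}$ and $n\,d^{\ell/(\ell-s)}$. The exponents now sum to $\ell(1+\frac12+\dots+\frac1\ell)$. When $s\ge1$ and $n-s>2(n-\ell)$ we also find the exact constant as $d\to\infty$. The harmonic sum is attainable for every irreducible complete intersection if the ECs may be nullified on a proper subvariety. If nullification is forbidden then, for $n>\ell$, degree $d^{s+1}$ is necessary in the worst case. Our results concern degrees; we make no claim about cell counts.
\end{abstract}

\section{Introduction}
\label{SEC-Intro}

A \emph{cylindrical algebraic decomposition} (CAD) splits $\R^n$ into semi-algebraic cells which are stacked over the cells of a CAD of $\R^{n-1}$. It is computed by eliminating the variables $x_n,x_{n-1},\dots$ in turn and then reintroducing them. Each elimination may square both the number of polynomials and their degree, so the cost is doubly exponential in $n$.

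An \emph{equational constraint} (EC) is an equation implied by the input formula. Following a suggestion of Collins \cite{Collins1998}, McCallum \cite{McCallum2001} showed that an EC with main variable $x_j$ simplifies the elimination of $x_j$. This theory was extended in \cite{EBD15,EBD20}, and more recently in \cite{DEM26}. Only one EC can be used for each variable. Since the input equations typically all contain $x_n$, the ECs for the other variables must be derived from them.

Suppose there are $\ell$ input equations of degree $d$. The traditional derivation uses iterated resultants, whose degree may reach $d^{2^s}$ after $s$ eliminations. England and Davenport \cite{ED16}, drawing on Bus\'e and Mourrain \cite{BM09}, observed that the multivariate resultant of $s+1$ of the equations is already an EC. The ECs may thus be given degrees of order
\begin{equation}
\label{eq:Old}
d,\quad d^2,\quad d^3,\quad\dots,\quad d^{\ell}.
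\end{equation}
These degrees multiply during projection, and so the exponents in their analysis form the Lazy Caterer's sequence $1+\ell(\ell+1)/2$. The later proposal in \cite{DEMU} rests on (\ref{eq:Old}) as well, and we know of no smaller bounds in the CAD literature.

The present paper asks whether (\ref{eq:Old}) is the right sequence. A resultant of $s+1$ equations ignores the other $\ell-s-1$, and we find that these matter a great deal. For generic input the least degrees are, up to factors depending only on $n$,
\begin{equation}
\label{eq:New}
d,\quad d^{\ell/(\ell-1)},\quad\dots,\quad d^{\ell/3},\quad d^{\ell/2},\quad d^{\ell}.
\end{equation}
Their product is $d^{\ell H_\ell}$, where $H_\ell=1+\frac12+\dots+\frac1\ell$. The exponent therefore grows like $\ell\ln\ell$, rather than $\ell^2/2$. More precisely, we prove the following.
\begin{itemize}
\item An irreducible variety of codimension $\ell$ and degree $D$ has, in any variable ordering, $\ell$ primitive ECs with distinct main variables whose degrees have product at most $n^\ell D^{H_\ell}$. They can be nullified only on a proper subvariety (Theorem \ref{thm:Harmonic}).
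\item For generic equations of any degrees $d_1,\dots,d_\ell$ we determine, within a factor $4n$, the least degree at each level of an EC valid over $\C$. This degree is attained by a monic polynomial (Theorem \ref{thm:Generic}).
\item For generic equations of equal degree $d\to\infty$, and $1\le s<\ell$ eliminations, the bound obtained by counting monomials is asymptotically exact if and only if more than $2(n-\ell)$ variables remain (Theorem \ref{thm:Constant}).
\item If $n>\ell$, $d\ge2$ and no nullification is allowed, then one smooth irreducible variety requires all the degrees in (\ref{eq:Old}) at once (Theorem \ref{thm:Null}).
\end{itemize}

The upper bound for a single level comes from a known count. It goes back at least to Chardin \cite{Chardin1989}, and Kauers and Pag\`es \cite[Theorem 12]{KP25} use it for differential elimination, where they leave its tightness open. What we add is the choice of one small EC for every main variable, and above all the lower bounds. At the last level the projected variety is a hypersurface, and there the sharp bound is B\'ezout's (see for example \cite{GJ19}). We are not aware of earlier sharp bounds for generic systems at the intermediate levels. The analogous question for general unions of linear spaces has been much studied \cite{HH82,HHT26}, and we borrow a lemma of Taveira Blomenhofer and Casarotti \cite{BC23} which applies to such unions. A complete intersection has too few coefficients to give its components independent positions, and our main task is to overcome this.

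Section \ref{SEC-EC} fixes terminology and Section \ref{SEC-Upper} constructs the ECs. Section \ref{SEC-Lower} proves the lower bounds for generic systems, and Section \ref{SEC-Null} treats nullification. We give examples in Section \ref{SEC-Example}, describe the effect on projection in Section \ref{SEC-Complexity}, and close with some remaining questions in Section \ref{SEC-Summary}.

\section{Equational constraints and their degrees}
\label{SEC-EC}

\subsection{Designated ECs}

The variables are ordered $x_1\prec\dots\prec x_n$, and $\mvar(e)$ is the highest variable occurring in a polynomial $e$. Leading coefficients, and the words \emph{primitive} and \emph{monic}, refer to that variable. If $\mvar(e)=x_j$ then $e$ is \emph{nullified} over a point $a$ with $j-1$ coordinates when $e(a,x_j)$ is the zero polynomial.

The algorithm of \cite{EBD15} is given at most one primitive \emph{designated} EC for each main variable. In projection it forms resultants of the designated EC with the other polynomials, and omits the resultants among those others. In lifting it uses the roots of the designated EC alone, and it reports failure if that EC is nullified. A monic polynomial is primitive and is never nullified.

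\emph{Degree} will mean total degree. The measure in \cite{ED16} is the degree in each variable separately. The two differ by a factor of at most $n$, so exponents of $d$ may be compared directly.

\subsection{Systems and their projections}
\label{SUBSEC-Notation}

A \emph{system} is a tuple $f=(f_1,\dots,f_\ell)$ with $\deg f_i\le d_i$, where $1\le\ell\le n$ and $1\le d_1\le\dots\le d_\ell$. Its set of complex zeros is $V(f)$. A zero is \emph{regular} if the Jacobian matrix has rank $\ell$ there. A property is \emph{generic} if it holds on a dense Zariski open subset of the space of systems. For $0\le s<\ell$ we write
\[
k=n-\ell,\qquad m=n-s,\qquad c=\ell-s=m-k,
\]
and let $\pi:\C^n\to\C^m$ forget the last $s$ variables. So $k$ is the expected dimension, and $c$ is the expected codimension after $s$ eliminations.

\begin{defn}
An \emph{EC of a variety} $V\subset\C^n$ is a nonzero polynomial vanishing on $V$. An \emph{EC of a system} $f$ is an EC of $V(f)$.
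\end{defn}

An EC of $f$ is implied by any formula $\phi$ which implies $f_1=\dots=f_\ell=0$. In the main case of interest $\phi$ implies no other equations. Indeed, let $f$ be real and generic with $k\ge1$, and let $\phi$ hold on a nonempty open subset of $V(f)\cap\R^n$. Then $V(f)$ is smooth and irreducible, so that subset is Zariski dense in it.

For a subset $X$ of an affine space, let $h_X(t)$ be the dimension of the space of functions on $X$ given by polynomials of degree at most $t$. For fixed $t$ and $r$, the systems with $h_{\pi V(f)}(t)\ge r$ form a constructible set, since the condition says that some $r$ zeros of $f$ give an evaluation matrix of rank $r$. Hence $h_{\pi V(f)}(t)$ has a generic value, which we call $h(t)$. Our main object is
\[
\tau_s=\min\Big\{t \;\Big|\; h(t)<\binom{t+m}{m}\Big\},
\]
the least degree of an EC in $x_1,\dots,x_{n-s}$ of a generic system.

\section{Finding ECs of small degree}
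\label{SEC-Upper}

\subsection{Counting monomials}

We use the following theorem of Chardin \cite{Chardin1989}. If $V\subset\C^n$ is an equidimensional variety of dimension $k$ and degree $D$, then for all $t\ge0$
\begin{equation}
\label{eq:Chardin}
h_V(t)\le D\binom{t+k}{k}.
\end{equation}
It has a standard consequence.

\begin{lemma}
\label{lem:Count}
Let $V$ be as above and let $Y$ be any set of $k+c$ of the variables, with $c\ge1$. Then $V$ has an EC in the variables $Y$ of degree at most
\[
\Big(\frac{(k+c)!}{k!}\,D\Big)^{1/c}\le(k+c)\,D^{1/c}.
\]
If $V$ is defined over $\Q$ then the EC may be taken with rational coefficients.
\end{lemma}

\begin{proof}
Let $t$ be the integer part of the left hand side. Then
\[
\binom{t+k+c}{k+c}\Big/\binom{t+k}{k}\ \ge\ \frac{k!}{(k+c)!}\,(t+1)^c\ >\ D .
\]
By (\ref{eq:Chardin}) the monomials in $Y$ of degree at most $t$ are linearly dependent on $V$. If $V$ is defined over $\Q$ then so is the space of such dependencies. \qed
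\end{proof}

\subsection{One EC for each main variable}

It is tempting to apply Lemma \ref{lem:Count} to $\{x_1,\dots,x_{n-s}\}$ for each $s$. However, the polynomial obtained may not involve $x_{n-s}$, and multiplying it by $x_{n-s}$ gives nothing of use. Algorithm \ref{alg:Small} avoids this by letting each EC decide which variable is removed next.

\begin{algorithm}[ht]
\caption{Small ECs with distinct main variables}\label{alg:Small}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{A prime ideal $\mathfrak p\subset\Q[x_1,\dots,x_n]$ of codimension $\ell$.}
\Output{Polynomials $e_\ell,\dots,e_1\in\mathfrak p$.}
\BlankLine
Set $Y:=\{x_1,\dots,x_n\}$\;
\For{$c=\ell,\dots,1$}{
  Set $e_c$ to a nonzero element of $\mathfrak p\cap\Q[Y]$ of least degree\label{step:Min}\;
  Set $Y:=Y\setminus\{\mvar(e_c)\}$\;
}
\Return $e_\ell,\dots,e_1$.
\end{algorithm}

For step \ref{step:Min} we may take an element of least degree among those in $\Q[Y]$ of a Gr\"obner basis, for a block order which eliminates the other variables and is graded on $Y$.

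\begin{theorem}
\label{thm:Harmonic}
Let $V\subset\C^n$ be defined and irreducible over $\Q$, of dimension $k=n-\ell$ and degree $D$. In any variable ordering, Algorithm \ref{alg:Small} applied to the ideal of $V$ returns ECs with the following properties.
\begin{enumerate}
\item[(a)] They are irreducible, hence primitive, and have distinct main variables.
\item[(b)] Neither the leading coefficient of $e_c$, nor its derivative with respect to its main variable, vanishes identically on $V$.
\item[(c)] We have $\deg e_c\le(k+c)D^{1/c}$, and so $\prod_c\deg e_c\le\frac{n!}{k!}\,D^{H_\ell}$.
\end{enumerate}
\end{theorem}

\begin{proof}
When $e_c$ is chosen, $Y$ has $k+c$ elements. So Lemma \ref{lem:Count} shows that $e_c$ exists and gives (c). The main variables are distinct because each is removed once used. If $e_c$ had a proper factorisation then one factor would lie in the prime ideal $\mathfrak p$, contrary to minimality. The two polynomials in (b) are nonzero elements of $\Q[Y]$ of lower degree than $e_c$, so they are not in $\mathfrak p$. \qed
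\end{proof}

The use of minimality in (b) is familiar from the theory of characteristic sets. By (b), nullification is confined to a proper subvariety of $V$. It also follows that $\mvar(e_c)$ is algebraic over the preceding variables in the function field of $V$. Exactly $\ell$ variables have that property, so the algorithm finds an EC for each of them, whether or not they are consecutive.

If $V=V(f)$ is such a variety and all $d_i=d$, then $D\le d^\ell$ and the product in (c) is at most $\frac{n!}{k!}d^{\ell H_\ell}$. A reducible variety may be treated one component at a time.

\section{Lower bounds for generic systems}
\label{SEC-Lower}

In this section we rename the eliminated variables $z=(z_1,\dots,z_s)$ and write $x=(x_1,\dots,x_m)$ for the others.

\subsection{Specialisation}

It will be enough to find special systems with well distributed regular zeros.

\begin{lemma}
\label{lem:Special}
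Let $X\subset\C^m$, and let $f^\rho$ be a family of systems, defined for small $\rho\ne0$. Suppose that each point of $X$ is the limit as $\rho\to0$ of points $\pi(\xi^\rho)$, where $\xi^\rho$ is a regular zero of $f^\rho$. Then $h(t)\ge h_X(t)$ for all $t$.
\end{lemma}

\begin{proof}
Put $r=h_X(t)$ and choose $r$ points of $X$ whose evaluation matrix has rank $r$. For some small $\rho$ the same is true of the corresponding points $\pi(\xi^\rho)$. By the implicit function theorem, every system close to $f^\rho$ has zeros close to these $\xi^\rho$. So $h_{\pi V(f)}(t)\ge r$ on a nonempty Euclidean open set of systems, and such a set meets every dense Zariski open set. \qed
\end{proof}

\subsection{The order of growth}

\begin{theorem}
\label{thm:Generic}
Let $0\le s<\ell\le n$ and $1\le d_1\le\dots\le d_\ell$, and put
\[
T_s=\min_{s<j\le\ell}\ (d_1d_2\cdots d_j)^{1/(j-s)}.
\]
Then
\[
\tfrac14\,T_s\ <\ \tau_s\ \le\ (n-s)\,T_s .
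\]
Moreover, a generic system has an EC of degree $\tau_s$ which is monic with main variable $x_{n-s}$. If all $d_i=d$ then $T_s=d^{\ell/(\ell-s)}$.
\end{theorem}

\begin{proof}
The last statement holds because $j/(j-s)$ does not increase with $j$.

\smallskip\noindent\emph{Upper bound.}
For generic $f$ the variety $V(f_1,\dots,f_j)$ contains $V(f)$, and is equidimensional of dimension $n-j$ and degree $d_1\cdots d_j$. Apply Lemma \ref{lem:Count} to it, with the $m=(n-j)+(j-s)$ variables $x$.

\smallskip\noindent\emph{Lower bound.}
Put $\beta_i=\max(1,T_s/d_{s+i})$ for $1\le i\le c$. We claim that
\begin{equation}
\label{eq:Beta}
\beta_1\cdots\beta_c\le d_1\cdots d_s .
\end{equation}
Let $r$ be the number of $i$ with $d_{s+i}<T_s$. If $r=0$ the product is $1$. Otherwise it is $T_s^r/(d_{s+1}\cdots d_{s+r})$, and (\ref{eq:Beta}) follows from the term $j=s+r$ in the definition of $T_s$.

We next share out the factors $d_1,\dots,d_s$ among $c$ directions. Starting from $0$, lay intervals $I_1,\dots,I_s$ of lengths $\log d_j$ end to end. Do the same with intervals $I'_1,\dots,I'_c$ of lengths $\log\beta_i$. By (\ref{eq:Beta}) the first family covers the second. Let $r_{ji}$ be the exponential of the length of $I_j\cap I'_i$, and put
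\[
a_{ji}=\lfloor r_{ji}\rfloor,\qquad b_i=\prod_{j=1}^s a_{ji}.
\]
Then $\prod_i a_{ji}\le d_j$ and $\prod_j r_{ji}=\beta_i$. For fixed $i$, all but at most two of the $r_{ji}$ equal $1$ or $d_j$, and so are integers. Since $\lfloor r\rfloor>r/2$ for $r\ge1$, we have $b_i>\beta_i/4$.

For each $j$ choose a surjection
\[
\sigma_j:\{1,\dots,d_j\}\to\prod_{i=1}^c\{0,\dots,a_{ji}-1\}.
\]
Let $g_{ji}$ be the univariate polynomial of degree less than $d_j$ which interpolates $a_{1i}\cdots a_{j-1,i}$ times the $i$th coordinate of $\sigma_j$. Put $g_i(z)=1+\sum_j g_{ji}(z_j)$. By mixed radix expansion, $(g_1,\dots,g_c)$ maps the grid $\prod_j\{1,\dots,d_j\}$ onto $\prod_i\{1,\dots,b_i\}$. Now consider
\[
\prod_{a=1}^{d_j}(z_j-a)\quad(1\le j\le s),\qquad\qquad x_i^{d_{s+i}}-g_i(z)\quad(1\le i\le c).
\]
This system has the required degrees, because $d_j\le d_{s+i}$ for $j\le s$. At every zero $x_1,\dots,x_c$ are nonzero, so the Jacobian with respect to $z,x_1,\dots,x_c$ is triangular and invertible. The projection of the zero set is
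\[
X=S_1\times\dots\times S_c\times\C^k,\qquad S_i=\big\{a\in\C \mid a^{d_{s+i}}\in\{1,\dots,b_i\}\big\}.
\]
Here $|S_i|=d_{s+i}b_i>T_s/4$. A nonzero polynomial vanishing on $X$ has degree at least $\min_i|S_i|$. So Lemma \ref{lem:Special}, with a constant family, gives $\tau_s>T_s/4$.

\smallskip\noindent\emph{Monic ECs.}
Let $U$ be the set of systems having an EC in $x$ of degree $\tau_s$ which contains the monomial $x_m^{\tau_s}$. This set is constructible. A generic $f$ has some EC $e$ in $x$ of degree $\tau_s$. For a linear change $A\in{\rm GL}_m(\C)$ of the variables $x$, the polynomial $e\circ A$ is an EC of $f\circ A$, and it contains $x_m^{\tau_s}$ for a dense set of $A$. So $f$ lies in the closure of $U$. Thus $U$ is dense and constructible, and contains a dense Zariski open set. \qed
\end{proof}

For rational $f$ the monic EC may be taken rational, since the ECs in $x$ of degree at most $\tau_s$, together with $0$, form a space with a rational basis.

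\subsection{The asymptotic constant}

We now take all degrees equal to $d$, and ask whether Lemma \ref{lem:Count} is sharp even in its constant
\[
\gamma=(m!/k!)^{1/c}.
\]
That lemma gives $\tau_s\le\gamma\,d^{\ell/c}$ for every $d$.

\begin{theorem}
\label{thm:Constant}
Fix $1\le s<\ell\le n$, let all $d_i=d$, and let $d\to\infty$.
\begin{enumerate}
\item[(a)] If $m>2k$ then $\tau_s\sim\gamma\,d^{\ell/c}$. Further, for fixed $\theta>0$ and $t=\lfloor\theta d^{\ell/c}\rfloor$,
\[
h(t)\sim\min\Big\{\frac{t^m}{m!},\ d^\ell\,\frac{t^k}{k!}\Big\}.
\]
\item[(b)] If $m\le2k$ then $\limsup\,\tau_s/d^{\ell/c}<\gamma$.
\end{enumerate}
\end{theorem}

The condition $m>2k$, or equivalently $c>k$, is the usual range in which a generic projection embeds a smooth variety of dimension $k$. For (a) we need a form of the stationarity lemma of \cite[Section 3]{BC23}, which generalises arguments of \AA dlandsvik and Nenashev. We include their short argument for completeness.

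\begin{lemma}[\cite{BC23}]
\label{lem:Stationary}
Let $W$ be a finite dimensional irreducible rational representation of $G={\rm GL}_{m+1}(\C)$, and let $E\subset W$ be a subspace of dimension $r$. For generic $g_1,\dots,g_N\in G$,
\[
\dim(g_1E+\dots+g_NE)\ \ge\ \min\{\dim W,\ (N-r)r\}.
\]
\end{lemma}

\begin{proof}
Write $\Sigma(g_1,\dots,g_i)=g_1E+\dots+g_iE$, and let $a_i$ be the generic dimension of its intersection with $E$. Then $0=a_0\le a_1\le\dots\le r$. By homogeneity, adding the $(i+1)$st translate raises the generic dimension of the sum by $r-a_i$.

Suppose that $0<a_i=a_{i+1}$. Then generically
\[
E\cap\Sigma(g_1,\dots,g_i)=E\cap\Sigma(g_1,\dots,g_{i+1})=E\cap\Sigma(g_2,\dots,g_{i+1}).
\]
Repeating this $i$ times shows that the nonzero space $E\cap\Sigma(g_1,\dots,g_i)$ lies in $\Sigma(g_{i+1},\dots,g_{2i})$ for generic $g_{i+1},\dots,g_{2i}$. The vectors which lie in a generic sum of $i$ translates form a $G$-stable subspace. As it is nonzero it equals $W$, and so $i$ generic translates span $W$.

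Hence if $N$ generic translates do not span $W$, the sequence $a_0,\dots,a_{N-1}$ increases strictly once it is positive. At least $N-r$ of its terms are then zero. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:Constant}(a)]
We will group $d^s$ linear spaces into clusters of bounded size. There are then few enough clusters to position them independently, at the cost of a small fraction of the degree. Fix an integer $\mu>s+1$ and put
\[
M=\mu^s,\qquad \delta=\lfloor d/\mu\rfloor,\qquad N=\delta^s,\qquad v=d-(s+1)\delta,\qquad \kappa=1-\frac{s+1}{\mu}.
\]
Thus $MN\sim d^s$ and $v\sim\kappa d$.

\smallskip\noindent\emph{Step 1: a union of linear spaces.}
In $\mathbb P^m$, with coordinates $X_0,\dots,X_m$, let
\[
L_b=\{X_1=bX_0,\ X_2=\dots=X_c=0\},\qquad L=L_0\cup\dots\cup L_{M-1}.
\]
Let $u$ be an integer with $u\sim\theta'd^{s/c}$, for some fixed $\theta'>0$. Let $W$ be the dual of the space of forms of degree $u$, which is an irreducible representation of $G$. Let $E$ be spanned by the evaluations at points of $L$. Since $L$ is a hypersurface of degree $M$ in a $\mathbb P^{k+1}$, for large $d$ we have
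\[
r=\dim E=\binom{u+k+1}{k+1}-\binom{u-M+k+1}{k+1}\sim\frac{Mu^k}{k!}.
\]
As $k<c$, this is $o(d^s)$ and hence $o(N)$. So $(N-r)r\sim d^su^k/k!$.

Choose generic $g_J\in G$, indexed by $J\in\{1,\dots,\delta\}^s$. Let $Z$ be the set of points of $\bigcup_Jg_JL$ with all coordinates nonzero. It is dense in that union, and we regard it as a subset of $\C^m$ by setting $X_0=1$. Lemma \ref{lem:Stationary} gives
\begin{equation}
\label{eq:Z}
h_Z(u)\ \ge\ \min\Big\{\binom{u+m}{m},\ (1-o(1))\,\frac{d^su^k}{k!}\Big\}.
\end{equation}

\smallskip\noindent\emph{Step 2: taking roots.}
Write $x^v=(x_1^v,\dots,x_m^v)$ and let $\widehat Z=\{x\in\C^m\mid x^v\in Z\}$. Every polynomial has a unique expansion
\[
P(x)=\sum_{\alpha\in\{0,\dots,v-1\}^m}x^\alpha P_\alpha(x^v).
\]
The set $\widehat Z$ is stable under multiplying the coordinates by $v$th roots of unity, and the summands transform by distinct characters of that group. So $P$ vanishes on $\widehat Z$ exactly when every $P_\alpha$ vanishes on $Z$. This has two consequences.
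\begin{enumerate}
\item[(i)] If no nonzero polynomial of degree at most $u$ vanishes on $Z$, then none of degree at most $vu$ vanishes on $\widehat Z$.
\item[(ii)] We have $h_{\widehat Z}\big(v(u+m)\big)\ge v^mh_Z(u)$.
\end{enumerate}

\noindent\emph{Step 3: a family of systems.}
Let $\lambda_{J,i}(X)$ be the $i$th coordinate of $g_J^{-1}X$, for $0\le i\le c$. By interpolation there is $\Lambda_i(z,X)$, linear in $X$ and of degree less than $\delta$ in each $z_j$, with $\Lambda_i(J,X)=\lambda_{J,i}(X)$ for all $J$. Put
\[
p(y)=\prod_{a=1}^{\delta}(y-a),\qquad w(z)=\rho^{-1}\sum_{j=1}^s\mu^{j-1}p(z_j).
\]
With $X=(1,x_1^v,\dots,x_m^v)$, let $f^\rho$ consist of the $s+c=\ell$ polynomials
\begin{align}
&\prod_{a=0}^{\mu-1}\big(p(z_j)-\rho a\big)\qquad(1\le j\le s),\label{eq:First}\\
&\Lambda_1(z,X)-w(z)\Lambda_0(z,X),\qquad \Lambda_i(z,X)\quad(2\le i\le c).\label{eq:Second}
\end{align}
Those in (\ref{eq:First}) have degree $\mu\delta\le d$, and those in (\ref{eq:Second}) have degree at most $(s+1)\delta+v=d$.

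Fix $J$ and $b\in\{0,\dots,M-1\}$, and write $b=\sum_ja_j\mu^{j-1}$ in base $\mu$. For small $\rho\ne0$ the equations $p(z_j)=\rho a_j$ have a solution $z^\rho$ tending to $J$. It is a simple zero of (\ref{eq:First}), and $w(z^\rho)=b$. So at $z=z^\rho$ the polynomials (\ref{eq:Second}) tend to
\[
\lambda_{J,1}(X)-b\lambda_{J,0}(X),\qquad\lambda_{J,2}(X),\ \dots,\ \lambda_{J,c}(X).
\]
These are independent linear equations for $g_JL_b$. The map $x\mapsto x^v$ is a local isomorphism where the coordinates are nonzero. Hence each point of $\widehat Z$ lying over $g_JL_b$ is a regular zero of the limiting equations in $x$. By the implicit function theorem it is a limit of regular zeros $x^\rho$ of (\ref{eq:Second}) at $z=z^\rho$. Since (\ref{eq:First}) does not involve $x$, the point $(x^\rho,z^\rho)$ is a regular zero of $f^\rho$. Lemma \ref{lem:Special} now gives $h(t)\ge h_{\widehat Z}(t)$ for all $t$.

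\smallskip\noindent\emph{Step 4: conclusion.}
First take $\theta'<\gamma$. Then $(\theta')^c/m!<1/k!$, so for large $d$ the minimum in (\ref{eq:Z}) is $\binom{u+m}{m}$. By (i),
\[
\tau_s>vu\sim\kappa\theta'd^{\ell/c}.
\]
Letting $\theta'\to\gamma$ and $\mu\to\infty$ proves the first claim.

For the second take $u=\lfloor t/v\rfloor-m$, so that $\theta'=\theta/\kappa$. Then (ii) and (\ref{eq:Z}) give
\[
h(t)\ge(1-o(1))\min\{t^m/m!,\ \kappa^cd^\ell t^k/k!\},
\]
and we let $\mu\to\infty$. The reverse inequality follows from $h(t)\le\binom{t+m}{m}$ and (\ref{eq:Chardin}). \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:Constant}(b)]
Here $2c\le m$, and we show that double points of the projection lower $h(t)$. Fix $0<\eta<1/m$ with $2\eta^c<(2s)^{-s}$, and now put
\[
\delta=\lfloor d/(2s)\rfloor,\qquad v=\lfloor d/2\rfloor,\qquad q=\lfloor\eta\,d^{s/c}\rfloor .
\]
For large $d$ we have $2q^c\le\delta^s$, so there is a surjection
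\[
(\chi,\psi_1,\dots,\psi_c):\{1,\dots,\delta\}^s\to\{0,1\}\times\{1,\dots,q\}^c .
\]
Interpolate its coordinates by polynomials in $z$ of degree less than $\delta$ in each variable. Let $f^0$ be the system
\[
\prod_{a=1}^\delta(z_j-a)\quad(1\le j\le s),\qquad
(1-\chi(z))\,x_i^v+\chi(z)\,x_{c+i}^v-\psi_i(z)\quad(1\le i\le c),
\]
whose degrees are at most $d$.

Let $\Gamma=\{a\in\C\mid a^v\in\{1,\dots,q\}\}$, a set of $vq$ points. For each $y\in\Gamma^m$, surjectivity gives grid points $J_0,J_1$, with $\chi(J_0)=0$ and $\chi(J_1)=1$, such that $(y,J_0)$ and $(y,J_1)$ are zeros of $f^0$. Consider the doubled equations $f^0(x,z)=f^0(x,z')=0$ at $(y,J_0,J_1)$. Their Jacobian with respect to $z,z',x_1,\dots,x_{2c}$ is triangular and invertible. So each $f$ near $f^0$ has zeros $\xi_y^0,\xi_y^1$ with $\pi(\xi_y^0)=\pi(\xi_y^1)$, which depend continuously on $f$ and reduce to these two zeros at $f^0$.

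On polynomials of degree at most $t$ in all $n$ variables, define the linear map
\[
\Phi_f(P)=\big(P(\xi_y^1)-P(\xi_y^0)\big)_{y\in\Gamma^m}.
\]
We have $\Phi_{f^0}\big(\chi(z)Q(x)\big)=(Q(y))_y$. So $\Phi_{f^0}$ is surjective when $t\ge d+mvq$, and then so is $\Phi_f$ for a generic $f$ near $f^0$. The map $\Phi_f$ depends only on the restriction of $P$ to $V(f)$, and it annihilates polynomials in $x$ alone. With (\ref{eq:Chardin}) this gives
\[
h(t)\le d^\ell\binom{t+k}{k}-(vq)^m .
\]
Now $vq\sim\frac\eta2d^{\ell/c}$ and $d=o(d^{\ell/c})$. So for fixed $\theta\ge1$ and large $d$ we may take $t=\lfloor\theta d^{\ell/c}\rfloor$, obtaining
\[
\binom{t+m}{m}-h(t)\ \ge\ \Big(\frac{\theta^m}{m!}-\frac{\theta^k}{k!}+\Big(\frac\eta2\Big)^m-o(1)\Big)\,d^{\ell m/c}.
\]
The first two terms cancel at $\theta=\gamma$, and $\gamma>1$ because $m\ge2$. Hence for some $\theta$ with $1\le\theta<\gamma$ the right hand side is eventually positive, and then $\tau_s\le\theta d^{\ell/c}$. \qed
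\end{proof}

\section{The cost of avoiding nullification}
\label{SEC-Null}

The ECs of Theorem \ref{thm:Generic} are never nullified, while those of Theorem \ref{thm:Harmonic} may be. We show that for special systems this cannot be avoided.

Let all $d_i=d$. We say that $f$ is \emph{in Noether position} if the degree $d$ parts of the $f_i$ have no common nonzero zero with $x_1=\dots=x_k=0$. This is a strong form of the assumption in \cite{ED16} that the first $k$ variables determine the others up to finitely many choices. Part (a) below is the classical bound (\ref{eq:Old}), included for comparison.

\begin{theorem}
\label{thm:Null}
Let $n>\ell\ge1$ and $d\ge2$.
\begin{enumerate}
\item[(a)] For $0\le s<\ell$, every rational system in Noether position has a monic EC of degree $d^{s+1}$ with main variable $x_{n-s}$.
\item[(b)] There is a rational system in Noether position, with $V(f)$ smooth and irreducible, for which the following holds for all $0\le s<\ell$. A polynomial with main variable $x_{n-s}$ which vanishes on $V(f)\cap\R^n$, and has degree less than $d^{s+1}$ in $x_{n-s}$, is nullified over an affine subspace of dimension $k-1$ contained in the projection of $V(f)\cap\R^n$.
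\end{enumerate}
\end{theorem}

\begin{proof}
(a) Restrict the degree $d$ parts of the $f_i$ to $x_1=\dots=x_{n-s-1}=0$. They have no common zero in the resulting $\mathbb P^s$, so neither have $s+1$ suitable rational combinations of them. Take the multivariate resultant of the same combinations of the $f_i$, with respect to the last $s$ variables. It vanishes on $V(f)$. By the weighted homogeneity of resultants \cite{Jouanolou1991} its degree is at most $d^{s+1}$, and its coefficient of $x_{n-s}^{d^{s+1}}$ is the resultant of the restricted forms, which is nonzero.

(b) Write $y_j=x_{n+1-j}$ for $1\le j\le\ell+1$, and put
\[
p(y)=\prod_{a=0}^{d-1}(y-a),\qquad \sigma_j=1+\sum_{i<j}d^{\,i-1}y_i,\qquad f_j=p(y_j)-\varepsilon\,y_{j+1}\sigma_j
\]
for $1\le j\le\ell$, where $\varepsilon\ne0$ is a sufficiently small rational number.

At $\varepsilon=0$ the degree $d$ parts are the $y_j^d$, and Noether position is an open condition. So for small $\varepsilon$ the system $f$ is in Noether position, as is each $(f_1,\dots,f_j)$ with respect to $y_1,\dots,y_j$. Fix $y_{j+1}\in\{0,\dots,d-1\}$. Then $f_1,\dots,f_j$ have one simple real zero near each point of the grid $\{0,\dots,d-1\}^j$, and by B\'ezout's theorem they have no others.

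Suppose that $\sigma_j=0$ at a point of $V(f)$. Then $j\ge2$ and $p(y_j)=0$. So $(y_1,\dots,y_{j-1})$ is near a grid point, which is impossible as $\sigma_j\ge1$ on the grid. Therefore $y_{j+1}=p(y_j)/(\varepsilon\sigma_j)$ throughout $V(f)$, for every $j$. It follows that $V(f)$ is isomorphic to the product of $\C^{k-1}$ with a nonempty Zariski open subset of the $y_1$-line. So it is smooth and irreducible.

Now let $j=s+1$. Let $A\subset\R^{n-j}$ be the affine subspace given by $y_{j+1}=1$ and $y_{j+2}=\dots=y_{\ell+1}=0$, with $x_1,\dots,x_{k-1}$ arbitrary. Since $p(0)=p(1)=0$, the polynomials $f_{j+1},\dots,f_\ell$ vanish identically over $A$. So over each point of $A$ the system has $d^j$ real zeros. The zero near the grid point $a$ has
\[
y_j=a_j+\varepsilon\,\frac{\sigma_j(a)}{p'(a_j)}+O(\varepsilon^2).
\]
As $\sigma_j$ is injective on $\{0,\dots,d-1\}^{j-1}$, these $d^j$ values are distinct for small $\varepsilon\ne0$. A polynomial as in the statement, specialised at a point of $A$, has more roots than its degree and so is zero. \qed
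\end{proof}

For this one variety, ECs in the last $\ell$ variables which are nowhere nullified have degrees with product at least $d^{\ell(\ell+1)/2}$. If nullification on a proper subvariety is allowed, Theorem \ref{thm:Harmonic} gives a product of at most $\frac{n!}{k!}d^{\ell H_\ell}$.

\section{Worked Examples}
\label{SEC-Example}

The saving is visible even for $d=2$. Take eight generic quadrics in nine variables. They define a curve $V$ of degree $256$, and from the Hilbert series of a complete intersection we have
\[
h_V(t)=\sum_{i=0}^8\binom8i\max(0,\,t-i+1).
\]
An EC of degree at most $t$ in $m$ variables exists once $\binom{t+m}{m}>h_V(t)$. Table \ref{tab:Quadrics} lists the resulting upper bounds for $\tau_s$, with B\'ezout's bound at the last level. Their product is smaller than that of the multivariate resultant degrees by a factor of more than $475$.

\begin{table}[ht]
\caption{Degrees of ECs for eight generic quadrics in nine variables.}\label{tab:Quadrics}
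\begin{center}
\begin{tabular}{l@{\hskip 0.1in}|*{8}{@{\hskip 0.1in}r}}
\textbf{Variables} $m$ & 9 & 8 & 7 & 6 & 5 & 4 & 3 & 2\\
\hline
Multivariate resultant & 2 & 4 & 8 & 16 & 32 & 64 & 128 & 256\\
Bound $t$ on $\tau_s$ & 2 & 3 & 4 & 6 & 8 & 14 & 35 & 256\\
\hline
Monomials of degree $\le t$ & 55 & 165 & 330 & 924 & 1287 & 3060 & 8436 & \\
$h_V(t)$ & 47 & 140 & 303 & 769 & 1280 & 2816 & 8192 &
\end{tabular}
\end{center}
\end{table}

A reduced lexicographic Gr\"obner basis need not contain the small ECs. For $d\ge2$ consider
\[
x_4=x_1^d,\qquad x_3=x_4^d,\qquad x_5=x_3^d,\qquad x_2=x_5^d .
\]
The reduced basis for the CAD ordering is
\[
x_5-x_1^{d^3},\qquad x_4-x_1^d,\qquad x_3-x_1^{d^2},\qquad x_2-x_1^{d^4}.
\]
Its degrees are exactly those of (\ref{eq:Old}), permuted, with product $d^{10}$. One run of Algorithm \ref{alg:Small} returns the same list with the first element replaced by $x_5-x_3^d$. Each choice has least degree, by uniqueness of expansions in base $d$ and then in base $d^2$. The product is now $d^8$, in line with $4H_4=8\frac13$.

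\section{The effect on degrees in projection}
\label{SEC-Complexity}

We now follow another input polynomial $g$ through the first $\ell$ projections, as in \cite{ED16}. Its \emph{nested resultants} are $g_0=g$ and $g_{s+1}=\res_{x_{n-s}}(e,g_s)$, where $e$ is the designated EC with main variable $x_{n-s}$. If $g_s$ does not involve $x_{n-s}$ it is passed on unchanged.

\begin{corollary}
\label{cor:Nested}
Let $f$ be a generic system with all $d_i=d$. There are monic ECs with main variables $x_n,\dots,x_{n-\ell+1}$ whose degrees have product at most $\frac{n!}{k!}d^{\ell H_\ell}$. With these designated, and $\deg g\le d$, we have
\[
\deg g_s\le\frac{n!}{(n-s)!}\,d^{\,1+\ell(H_\ell-H_{\ell-s})}\qquad(0\le s\le\ell),
\]
where $H_0=0$. Any ECs of $f$ with these main variables have degrees with product greater than $4^{-\ell}d^{\ell H_\ell}$.
\end{corollary}

\begin{proof}
Multiply the bounds of Theorem \ref{thm:Generic}. The degree of a resultant of two polynomials is at most the product of their degrees. \qed
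\end{proof}

Table \ref{tab:Exp} compares the exponents. Since $\ell/(\ell-s)<s+1$ for $0<s<\ell-1$, the exponent for the EC improves at every level except the first and the last. For $\ell=16$ the final exponent falls from $137$ to about $55.1$.

\begin{table}[ht]
\caption{Exponents of $d$ in the degree bounds for generic input, ignoring factors which depend only on $n$.}\label{tab:Exp}
\begin{center}
\begin{tabular}{c@{\hskip 0.1in}|@{\hskip 0.1in}c@{\hskip 0.15in}c@{\hskip 0.1in}|@{\hskip 0.1in}c@{\hskip 0.15in}c}
 & \multicolumn{2}{c}{\textbf{Designated EC}} & \multicolumn{2}{c}{\textbf{Nested resultant}}\\
\textbf{Variables} & \cite{ED16} & here & \cite{ED16} & here\\
\hline
$n$ & $1$ & $1$ & $1$ & $1$\\
$n-1$ & $2$ & $\ell/(\ell-1)$ & $2$ & $2$\\
$n-s$ & $s+1$ & $\ell/(\ell-s)$ & $1+s(s+1)/2$ & $1+\ell(H_\ell-H_{\ell-s})$\\
$n-\ell$ & & & $1+\ell(\ell+1)/2$ & $1+\ell H_\ell$
\end{tabular}
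\end{center}
\end{table}

The corollary has two limitations. First, the projection operator of \cite{McCallum2001,EBD20} also takes discriminants of the other polynomials. As pointed out in \cite{DEMU}, their growth is not controlled by the choice of EC, so we do not deduce a bound on the number of cells. Second, our lower bound is for the degrees of the ECs themselves. A resultant may have degree below the product bound, for instance when the EC has low degree in its main variable.

\section{Discussion}
\label{SEC-Summary}

We have studied the least degrees of the ECs which can be derived from $\ell$ equations of degree $d$. For generic equations the exponents of $d$ sum to $\ell H_\ell$, and this is optimal. The same sum can be achieved for any irreducible complete intersection if nullification on a proper subvariety is allowed. In positive dimension, the sum $\ell(\ell+1)/2$ of \cite{ED16} is the exact worst case for systems in Noether position when it is not allowed. Several questions remain.

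\begin{itemize}
\item What is the asymptotic constant when $s\ge1$ and $2\le c\le k$?
\end{itemize}
We have not determined it, nor shown that $\tau_s/d^{\ell/c}$ converges. Theorems \ref{thm:Generic} and \ref{thm:Constant} place its limit points in $[\frac14,\gamma)$. An answer must account for the multiple points of the projection.

\begin{itemize}
\item What happens when $d$ is small and $n$ is large?
\end{itemize}
Theorem \ref{thm:Generic} still applies, but leaves a factor of up to $4n$. With $\ell$ even and $s=\ell/2$ it gives an EC of degree at most $nd^2$, where the multivariate resultant has degree $d^{\ell/2+1}$. We do not know how much of the factor $n$ is needed there.

\begin{itemize}
\item Which Gr\"obner bases should be used to supply a CAD with ECs?
\end{itemize}
England and Davenport asked whether the orderings of the CAD and the basis may be mixed. Section \ref{SEC-Example} shows that to obtain small ECs it can be necessary to leave the lexicographic order, and Algorithm \ref{alg:Small} uses a different block order at each step. Whether this repays its cost is a question for experiment.

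\begin{itemize}
\item Can a CAD algorithm use small ECs which are sometimes nullified?
\end{itemize}
By Theorem \ref{thm:Null} it must do so if it is to improve on (\ref{eq:Old}) in the worst case. Theorem \ref{thm:Harmonic} suggests using them away from the exceptional subvariety, and treating the components of that subvariety afresh.

\end{document}
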